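# Decentralized Federated Learning with the Optimal Number of Message Exchanges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized federated learning (DFL) aims at linear convergence with little communication, even when the data are heterogeneous and badly conditioned. This paper determines how many messages this takes for convex losses of linear predictions in large networks. Suppose that each of $m$ nodes holds $n$ samples in $\mathbb R^d$. We develop an algorithm, SkeT (DFL by Sketched Tracking), that reaches accuracy $\varepsilon$ with $O(n^{2/5}\log^6(mnd/\varepsilon))$ vector exchanges per node on average, once $m$ exceeds a polynomial in $n$, $d$ and $\log(1/\varepsilon)$. It needs no smoothness, strong convexity or similarity between nodes. We then prove that the exponent $2/5$ is optimal. For every $\delta>0$, and for polynomially large $m$ and $d$, every randomized algorithm needs $n^{2/5-\delta}$ exchanges per node. The lower bound covers all algorithms that reach the local features through matrix–vector products, even if local gradient and proximal steps are free.

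## I. Introduction

Decentralized federated learning trains one model on data that are spread over a network, and communication is usually its main cost. The recent PaME algorithm of Sha, Zhou, Wang, Kong and Li [1] illustrates what the field hopes for: linear convergence under arbitrary heterogeneity and weak assumptions, with few and short messages. However, its step sizes are summable for any fixed penalty growth factor, and its stationarity theorem lets that factor tend to one. Its rate therefore does not say how many messages a given accuracy costs.

This leaves a basic question. *How many model-sized vectors must a node exchange to reach high accuracy, if nothing is assumed about conditioning or heterogeneity?* We answer it for convex losses of linear predictions. This class contains least squares, logistic regression, support vector machines, quantile regression and penalized linear programs.

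### A. Related Work

*1) Methods governed by conditioning.* Accelerated gossip [2], compression [3] and local optimization [4] all reduce communication. Their guarantees grow polynomially with a condition number or with $1/\varepsilon$.

*2) Condition-free methods.* A node can always send its $n$ feature vectors. Cutting planes need $\widetilde O(d)$ vectors per node [5]. Ghadiri et al. [6], the closest earlier work, need $\widetilde O(\sqrt d)$ for linear programs and $\widetilde O(1)$ for least squares. The bounds in [5], [6] are stated in bits.

*3) Lower bounds.* Round lower bounds in terms of the condition number are known under span assumptions [2], [7]. Bit lower bounds [5], [6], [8], [9] amount to about one vector per node in large networks. Lower bounds for products with a single matrix appear in [10], [11].

*4) Tools.* Our algorithm borrows constraint sampling from Clarkson [12] and the monitoring of slacks by sketches from [13]. As in [13], [14], it keeps the iterates independent of the sketches. Our lower bound combines a hidden chain in the spirit of Nemirovski [15], the Gaussian-channel view of sparse recovery [16], wiretap coset codes [17], and a direct-product argument of the kind used in query complexity [18].

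**Table I.** Vectors per node in large networks, up to logarithmic factors.

| Result | Refs. | Problem | Vectors per node |
|---|---|---|---|
| Send all data | – | any | $O(n)$ |
| Cutting planes | [5] | convex programs | $O(d)$ |
| Interior point | [6] | linear programs | $O(\sqrt d)$ |
| Earlier lower bounds | [5], [9] | convex programs | $\Omega(1)$ |
| SkeT | Theorem 2 | problem (1) | $O(n^{2/5})$ |
| Lower bound | Theorem 3 | problem (1) | $\Omega(n^{2/5-\delta})$ |

### B. Contributions

*a) Linear convergence without conditioning.* SkeT uses $\widetilde O(n^{2/5})$ exchanges per node for all convex Lipschitz losses. This is polynomially fewer than both $n$ and $\sqrt d$ whenever $n\le d$.

*b) A matching lower bound.* No exponent below $2/5$ is possible, on any topology. This holds even for the hinge loss with orthonormal features at every node.

*c) Scope.* Both results count exchanged real vectors. A compressed vector counts as one exchange, so we do not prove a lower bound on bits. The bounds match when $d$ is polynomially large in $n$ and $m$ is polynomially large in $d$. SkeT uses one node as a leader with unrestricted computation, and a small fraction of the nodes disclose their data. The paper is theoretical and reports no experiments.

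### C. Organization

Section II gives the notation and the model. Section III develops the algorithm. Section IV states the main theorems, and Section V concludes. All proofs are in the Supplemental Material.

## II. Preliminaries

### A. Notation

Let $[m]=\{1,\dots,m\}$ and $\lambda=\ln(8mnd/\varepsilon)$, where $\varepsilon\in(0,1)$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. Quotients, square roots, maxima and inequalities between vectors are entrywise, and $\min u$ is the smallest entry of $u$.

A *maximal simplex* of a compact set has its vertices in the set and has the largest possible volume within the affine hull. By Cramer's rule, every point of the convex hull then has barycentric coordinates in $[-1,1]$.

### B. Decentralized Federated Learning

Node $i\in[m]$ holds a matrix $A_i\in\mathbb R^{n\times d}$ with rows $a_{ij}$. The problem is

$$\min_{x\in\mathcal D}\ f(x):=\sum_{i=1}^m\sum_{j=1}^n\phi_{ij}(\langle a_{ij},x\rangle).\tag{1}$$

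The domain $\mathcal D$ and the scalar losses $\phi_{ij}$ are public. Fix a minimizer $x^*$. An *$\varepsilon$-solution* is a point $x\in\mathcal D$ with $f(x)\le f(x^*)+\varepsilon$.

**Definition 1.** An *exchange* with node $i$ is one of two operations:

- a *forward* exchange chooses $v\in\mathbb R^d$ and obtains $A_iv$;
- a *backward* exchange chooses $y\in\mathbb R^n$ and obtains $A_i^\top y$.

An algorithm chooses exchanges adaptively, with unrestricted computation and randomness. It is given every Gram matrix $A_iA_i^\top$ for free.

A forward exchange corresponds to a node receiving a vector. A backward exchange corresponds to a node sending a combination of its features, such as a gradient.

The Gram matrices make local training free. Unconstrained gradient and proximal steps produce iterates $v+A_i^\top y$, where $v$ is a combination of received vectors. The predictions $A_iv+A_iA_i^\top y$ then need no further exchange. Thus local SGD, gossip, ADMM and PaME use $O(1)$ exchanges per message.

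The model ignores routing, so lower bounds hold on every network. For SkeT, relaying multiplies the link traffic by at most the diameter of the network. SkeT does not use the Gram matrices.

## III. DFL via Sketched Tracking

The parameters of this section are fixed in Setup 1 of Section IV.

### A. Algorithm Design

To *open* a node is to read its matrix by $n$ backward exchanges. Let $O$ be the set of open nodes. All other nodes are *closed*.

The leader keeps a tangent $\ell_{ij}$ of each $\phi_{ij}$, taken at a point of $[-1,1]$. Put

$$g_{ij}=\phi_{ij}-\ell_{ij}\ge0,\qquad g_i(x)=\sum_jg_{ij}(\langle a_{ij},x\rangle),\qquad \ell(x)=\sum_{i,j}\ell_{ij}(\langle a_{ij},x\rangle).$$

Then $f=\ell+\sum_ig_i$, and $\ell$ is known after one backward exchange per node. For $\tau>0$ define the lower model

$$F_\tau=\ell+\sum_{i\in O}g_i+\sum_{i\notin O}\min\{g_i,\tau\}=\ell+\sum_{i=1}^m\min\{g_i,\tau\}+\sum_{i\in O}(g_i-\tau)_+ .$$

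Let $\widehat F_\tau$ be the last expression with its middle sum estimated from a random sample of nodes. Both $F_\tau$ and $\widehat F_\tau$ increase as $O$ grows.

**Algorithm 1 (SkeT).** Take $x_0\in\mathcal D$ as the incumbent, and take all tangents at $x_0$. Set $\mathcal E=\mathcal D$, $O=\emptyset$, $\bar f=f(x_0)$ and $\Delta=2mn$. While $\Delta>\varepsilon$, run the following *phase*.

1. **Sample.** Let $I_{ij}=\{t\in[-1,1]:g_{ij}(t)\le\tau_1\}$. Draw $s$ closed nodes independently and uniformly, call this sample $S$, and open them. Intersect $\mathcal E$ with the constraints $\langle a_{ij},x\rangle\in I_{ij}$ for $i\in S$. Read a second sample to form $\widehat F_{\tau_2}$ and $\widehat F_{\tau_3}$ with uniform error at most $\xi$.
2. **Search.** Start from $[z_-,z_+]=[\bar f-\Delta-\xi,\bar f]$ and bisect until $z_+-z_-\le\xi$. At a midpoint $z$, call Algorithm 2 with
$$\mathcal C(O)=\operatorname{conv}\{x\in\mathcal E:\widehat F_{\tau_2}(x)\le z\}.$$
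If it returns "empty", set $z_-=z$. Otherwise set $z_+=z$. At the end, if $z_++2\xi<\bar f$, set $\bar f=z_++2\xi$ and make the last returned point the incumbent.
3. **Relinearize.** Let $p_0,\dots,p_{d'}$ be the vertices of a maximal simplex of $\{x\in\mathcal E:\widehat F_{\tau_3}(x)\le\bar f+\xi\}$, and let $c$ be their mean. Replace $\mathcal E$ by the convex hull of this set. For each closed node, obtain a tangent $t_i$ of $g_i$ at $c$ by two exchanges. Call the node *steep* if $\max_lt_i(p_l)>\tau_3$. Move the tangents of all other closed nodes to $c$. Halve $\Delta$.

Return the incumbent.

### B. Sketched Tracking

For a node that is closed at the start of the phase, let $h_i(x)\in\mathbb R^{2n}$ list the signed distances from its predictions to the endpoints of the intervals $I_{ij}$. Thus $h_i$ is affine, and $h_i(x)\ge0$ exactly when all predictions lie in their intervals. Given *credits* $w_i>0$, put $u_i=h_i/w_i$ and $\zeta_i=1+u_i$. Given barycentric coordinates $\theta(x)$, define

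$$\Psi(x)=\frac1s\sum_{i\in S}\sum_{j=1}^{2n}\big(\beta\,\zeta_{ij}\ln\zeta_{ij}-\ln\zeta_{ij}\big)(x)+\frac{\|\theta(x)\|^2}{d+1}.$$

**Algorithm 2 (Track).** Set all credits to $2$. Return "empty" as soon as $\mathcal C(O)=\emptyset$. For $p=0,\dots,J-1$, run the following *stage*.

1. Choose a maximal simplex of $\mathcal C(O)$, which defines $\theta$. Open every closed node with $\|u_i\|_1>Z$ at some vertex.
2. Repeat until $k$ *anchors* have been accepted. Let $v$ minimize $\Psi$ on $\mathcal C(O)$.
   - If some closed node has $\min u_i(v)<-k/4$, reject $v$ and open all closed nodes with $\min u_i(v)<-k/8$.
   - Otherwise accept $v$ as an anchor of weight $\omega_v=2^p/(k(2^J-1))$, and record $O_v=O$. Then open all closed nodes with $\min u_i(v)<-1/4$.
3. Let $\bar v$ be the mean of these anchors. Set $w_i\leftarrow\frac12\max\{w_i+h_i(\bar v),\,w_i/2\}$.

Return $\bar x=\sum_v\omega_vv$.

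### C. Communication Efficiency

Each anchor costs one forward exchange per node. The rejected points are far more numerous, and the leader tests them with sketches. We use the following standard fact.

**Fact 1** (Count-Min sketch with medians [19], and Cauchy sketch [20]). For every integer $q\ge1$ and $\pi\in(0,1/2)$, there is a random matrix $\Phi$ with $O(q\log(2n/\pi))$ rows that has the following property. For each fixed $e\in\mathbb R^{2n}$, with probability at least $1-\pi$, the product $\Phi e$ yields $\hat e$ and $\rho$ with
$$\|\hat e-e\|_\infty\le\|e\|_1/q,\qquad \|e\|_1\le\rho\le2\|e\|_1 .$$

After one backward exchange per row of $\Phi$, the leader can evaluate $\Phi u_i(x)$ at every $x$ without communication. In each stage it treats each closed node as follows.

- It starts with $q=1$. In Step 1 it checks, by a forward exchange, only those vertices where $\rho>Z$.
- It keeps a reference point at which $u_i$ is known exactly, initially the first point of the stage.
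- At a new point $v$, it applies Fact 1 to the change in $u_i$ since the reference point.
- If $\rho>qk/32$, it *resets* the reference point to $v$ by a forward exchange. After $q$ resets it doubles $q$ and draws a new sketch.
- Otherwise it knows $u_i(v)$ within $k/32$. It checks the node exactly only if some estimated entry is below $-3k/32$.

When the sketches succeed, this reproduces Algorithm 2 exactly.

The exponent arises as follows. The entropy term in $\Psi$ keeps the sum of squared $\ell_1$ movements of a typical $u_i$ at $\widetilde O(n^2)$. Hence $q$ resets require $q(qk)^2\lesssim n^2$. Balancing $q$ with $k$ gives $k=n^{2/5}$.

## IV. Theoretical Analysis

### A. Assumptions and Setup

**Assumption 1.** The set $\mathcal D$ is compact and convex. Each $\phi_{ij}$ is convex and $1$-Lipschitz, and $|\langle a_{ij},x\rangle|\le1$ on $\mathcal D$.

The constants $1$ are a normalization. Other bounds only rescale $\varepsilon$, so they enter through $\lambda$.

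**Setup 1.** Let $C_0$ be a large absolute constant, and put

$$k=\max\{4,\lceil n^{2/5}\rceil\},\quad J=\lceil\log_2(8m/\varepsilon)\rceil,\quad \beta=\frac1{8J+8},\quad Z=C_0n^2d\lambda^3,$$
$$Z'=8dZ,\qquad T=k+1+68nZ^2(d+1)^2,\qquad \eta=(TZ'\lambda)^{-3}.$$

The sample size $s=(nd\lambda)^{O(1)}$ is fixed after Lemma 1 in the Supplemental Material. In a phase with gap $\Delta$, put

$$\xi=\frac{\Delta}{14(d+1)},\quad \tau_1=\frac{C_0\lambda s\Delta}{m},\quad \tau_2=4nJk(d+1)\frac{\Delta}{\xi}\tau_1,\quad \tau_3=2(d+1)\frac\Delta\xi\tau_2 .$$

If $m\le C_0\lambda s$, the algorithm simply opens all nodes.

### B. Upper Bound

**Theorem 1.** Under Assumption 1 and Setup 1, the following hold for a call to Algorithm 2, except with probability $O(e^{-C_0\lambda})$.

1. It opens $O(m/(C_0n\lambda^2))$ nodes and uses $O(mn^{2/5}\lambda^4)$ exchanges.
2. If it returns a point, then every node that was closed at the start of the call satisfies
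$$\sum_{v:\ i\notin O_v}\omega_v\,h_i(v)\ \ge\ -\frac{\varepsilon}{2m}.\tag{2}$$

**Theorem 2.** Under Assumption 1 and Setup 1, with probability at least $9/10$, SkeT returns an $\varepsilon$-solution after
$$O\big(m\,n^{2/5}\lambda^6\big)+(nd\lambda)^{O(1)}$$
exchanges.

### C. Lower Bound

**Theorem 3.** For every $\delta\in(0,1/10)$ there is a constant $C$ with the following property. Let $n\ge C$, $d\ge n^C$ and $n^C\le m\le\exp(n^\delta)$. Suppose that a randomized algorithm returns an $m^{-3}$-solution with probability at least $2/3$ on every instance satisfying Assumption 1. Then in the worst case it makes at least
$$m\,n^{2/5-\delta}$$
exchanges. This remains true when all losses are the same hinge function and $A_iA_i^\top=I$ for all $i$.

Take $d=\lceil n^C\rceil$, $\varepsilon=m^{-3}$, and $m$ a sufficiently large power of $n$. Theorems 2 and 3 then place the optimal number of exchanges per node between $n^{2/5-\delta}$ and $O(n^{2/5}\log^6n)$.

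The hard instance hides a route of $K$ steps. Each step is secret-shared among many nodes, so learning it requires testing a constant fraction of the network. To defeat sketches prepared in advance, about $K$ unpredictable rows of every node are noisy for up to $K$ consecutive steps. Independent noise accumulates as a square root, so these rows stay feasible with a slack of only about $K^{-1/2}$ per step. Summed over the $K$ steps and the $K$ groups of decisive constraints, the slack is about $K^2\cdot(K/n)\cdot K^{-1/2}$. The route is still forced as long as $K^{5/2}\ll n$.

## V. Conclusion

For convex losses of linear predictions in large, high-dimensional networks, high accuracy costs about $n^{2/5}$ vector exchanges per node. Sketched tracking attains this without assumptions on conditioning or heterogeneity, and free local training cannot improve the exponent. This paper does not settle whether the same lower bound holds for bits, or whether the method can be made computationally efficient for networks of moderate size.

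---

# Supplemental Material

## I. Proofs of the Upper Bounds

### A. Some Facts

**Lemma 1.** Consider a family of functions from a set of nodes to $[0,B]$, indexed by $O(\lambda)$ points of $\mathcal D$. Suppose it is $e^{O(\lambda)}$-Lipschitz in these points for the seminorm $\max_{i,j}|\langle a_{ij},x\rangle|$. Let $e^{-O(\lambda)}\le\eta'\le B$. Then an i.i.d. uniform sample of $O((B/\eta')^2d\lambda^2)$ nodes estimates all the means within $\eta'$, except with probability $e^{-C_0\lambda}$.

*Proof.* The set $\mathcal D$ lies in the unit ball of the seminorm, so it has a $t$-net of size $(1+2/t)^d$. The family therefore has a uniform $(\eta'/3)$-net of size $e^{O(d\lambda^2)}$. Apply Hoeffding's inequality and a union bound. ∎

Lemma 1 provides $\widehat F_{\tau_2}$ and $\widehat F_{\tau_3}$ from $(nd\lambda)^{O(1)}$ nodes, because $m\tau_3/\xi=(nd\lambda)^{O(1)}$.

On $\mathcal D$ we have $|h_i|\le2$. The credits in stage $p$ therefore lie in $[2\cdot4^{-p},2]$, and they are Lipschitz functions of the earlier points $\bar v$. Write $\psi_i=\sqrt{\max\{\zeta_i,3/4\}}$ and consider the statistics

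$$\min\{1,\,4(-\min u_i(x))_+\},\qquad \min\{\|u_i(x)\|_1,Z'\},\qquad \min\{\|\psi_i(x)-\psi_i(x')\|^2,Z'\}.\tag{3}$$

By Lemma 1, we choose $s$ so that $S$ estimates their means over the nodes closed at the start of the phase within $\eta$. This holds simultaneously for all stages, all $x,x'$, and all earlier points $\bar v$. Assume from now on that it does.

Call node $i$ *violated* at $x$ if $\min u_i(x)<-1/4$. The first statistic vanishes on $S$ for $x\in\mathcal C(O)$. Hence at most $\eta m$ closed nodes are violated at any such $x$.

### B. Proof of Theorem 1

Write $\mathbb E_S$ for the average over $S$.

*Step 1: the credits remain large enough.* We claim that in every stage
$$\mathbb E_S\|u_i(x)\|_1\le12n\qquad\text{for all }x\in\mathcal C(O).\tag{4}$$
In the first stage, $0\le u_i\le1$ on $S$, so (4) holds. Suppose (4) holds in some stage. Let $v$ be one of its anchors, and let $x$ lie in a later set $\mathcal C(O)$.

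We apply first-order optimality of $v$ in the direction $x-v$. We have $\beta(1+\ln\zeta_{ij})\le1/4$, and the quadratic term contributes at most $1/2$. This gives
$$\mathbb E_S\sum_j\frac{u_{ij}(x)}{\zeta_{ij}(v)}\le\mathbb E_S\sum_j\frac{u_{ij}(v)}{\zeta_{ij}(v)}+\frac14\,\mathbb E_S\|u_i(x)\|_1+\frac12\le6n .$$
With the new credits, $u_{ij}(x)$ becomes $2u_{ij}(x)/\zeta_{ij}(\bar v)$. Convexity of $t\mapsto1/t$ now proves (4) for the next stage.

*Step 2: a stage visits at most $T$ points.* By (4), $\Psi$ varies by at most $17n$ on $\mathcal C(O)$. The sets $\mathcal C(O)$ are nested, and $a\ln(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$. So if $v'$ is visited after $v$ in the same stage, optimality of $v$ gives
$$\Psi(v')-\Psi(v)\ge\beta\,\mathbb E_S\|\psi_i(v')-\psi_i(v)\|^2+\frac{\|\theta(v')-\theta(v)\|^2}{d+1}.\tag{5}$$

Suppose that $v'$ is rejected and immediately follows $v$. Then some entry of $u_i$ at a closed node has fallen by at least $k/8\ge1/2$. That entry is affine and is bounded by $Z$ in absolute value at the vertices of the simplex. Its change is therefore at most $Z\sqrt{d+1}\,\|\theta(v')-\theta(v)\|$. By (5), $\Psi$ rises by at least $1/(4Z^2(d+1)^2)$. The bound $T$ follows.

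*Step 3: few nodes are opened.* By (3), (4) and Markov's inequality, at each vertex at most $26nm/Z$ closed nodes have $\|u_i\|_1>Z/2$. Every node opened in Step 2 of Algorithm 2 is violated at a visited point. A stage thus opens at most
$$\big(26n(d+1)/Z+T\eta\big)m=O\big(m/(C_0n\lambda^3)\big)$$
nodes. Opening them costs $O(m)$ exchanges. The exact checks also cost $O(m)$, since a node checked at a visited point has $\min u_i<-k/16\le-1/4$.

*Step 4: the cost of the sketches.* The points visited by the exact Algorithm 2 do not depend on the sketches. Take $\pi=e^{-O(\lambda)}$ in Fact 1. A union bound over nodes, sketches, vertices and pairs of visited points shows that all estimates are correct, except with probability $e^{-C_0\lambda}$.

Within a stage, a node whose final parameter is $q_i$ costs $O(q_i\lambda)$ exchanges for sketches and resets. A node that survives Step 1 of Algorithm 2 has $\|u_i\|_1\le(d+1)Z$ on $\mathcal C(O)$, so $q_i=O(Z')$. At most $T\eta m$ such nodes are violated at some visited point, and together they cost $O(m)$.

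Consider any other surviving node. For it, $\psi_i=\sqrt{\zeta_i}$ at all visited points $v_0,v_1,\dots$, and the truncations at $Z'$ in (3) are inactive. Let $V_i$ be the sum of $\|\psi_i(v_b)-\psi_i(v_a)\|^2$ over all dyadic index intervals $[a,b]$. There are at most $2T$ such intervals, on $O(\lambda)$ scales, and (5) telescopes on each scale. Using (3), and summing over the nodes under consideration,
$$\sum_iV_i\le m\big(O(\lambda)\,17n/\beta+2T\eta\big)=O(mn\lambda^2).$$
Put $U_i=\|\zeta_i(v_0)\|_1+\lambda V_i$. Then $\sum_iU_i=O(mn\lambda^3)$.

Every index interval is a union of $O(\lambda)$ dyadic ones. Hence the squared increments of $\psi_i$ along any increasing sequence of indices sum to $O(U_i)$. In particular, $\|\zeta_i\|_1=\|\psi_i\|^2=O(U_i)$ throughout the stage. By Cauchy–Schwarz,
$$\|u_i(v')-u_i(v)\|_1\le\|\psi_i(v')-\psi_i(v)\|\,\|\psi_i(v')+\psi_i(v)\|.$$
So the squared $\ell_1$ increments of $u_i$ along any such sequence sum to $O(U_i^2)$.

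Each reset with parameter $q$ witnesses an increment above $qk/64$. Doubling $q$ thus requires $q^3k^2=O(U_i^2)$, and $q_i=O(1+(U_i/k)^{2/3})$. By concavity,
$$\sum_iq_i=O\big(m+m(n\lambda^3/k)^{2/3}\big)=O(mn^{2/5}\lambda^2).$$
The anchors cost $mk$ exchanges. A stage therefore costs $O(mn^{2/5}\lambda^3)$. Summing over the $J=O(\lambda)$ stages proves part 1.

*Step 5: proof of (2).* Suppose node $i$ is closed at the start of stage $p$. It was violated at no earlier anchor, so the maximum in the credit update always chose its first argument. By induction,
$$2^pw_i=2+\sum_{p'<p}2^{p'}h_i(\bar v_{p'}).$$

Now suppose it is opened in stage $p$. Among the anchors of this stage accepted while it is closed, the last has $u_i\ge-k/4$ and all others have $u_i\ge-1/4$. Summing over these anchors gives $w_i+\frac1k\sum_vh_i(v)\ge w_i/2>0$.

So the left side of (2) is at least $-2/(2^J-1)\ge-\varepsilon/(2m)$. If the node is never opened, use the displayed identity with $p=J$. ∎

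### C. Proof of Theorem 2

There are $O(\lambda)$ phases, each with $O(\lambda)$ calls to Algorithm 2. By Theorem 1, the total cost is as claimed and at least $m/2$ nodes stay closed. We show that each phase preserves the invariant
$$x^*\in\mathcal E,\qquad f(\text{incumbent})\le\bar f,\qquad \ell+\sum_{i\in O}g_i\ge\bar f-\Delta\ \text{ on }\mathcal E.\tag{6}$$
It holds initially. When $\Delta\le\varepsilon$, it implies that the incumbent is an $\varepsilon$-solution. Below, $\bar f$ is the value at the start of the phase and $\bar f'\le\bar f$ is the value after the search.

*Sampling.* By (6), $\sum_{i\notin O}g_i(x^*)\le\Delta$. So at most $\Delta/\tau_1$ closed nodes have an interval constraint that excludes $x^*$. The sample $S$ contains one of them with probability at most $2s\Delta/(m\tau_1)=2/(C_0\lambda)$. For large $C_0$, all failure probabilities over all phases sum to at most $1/10$.

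The invariant has a second consequence. Let $\tau\in\{\tau_2,\tau_3\}$, $x\in\mathcal E$ and $\widehat F_\tau(x)\le\bar f+\xi$. Then $\sum_{i\notin O}\min\{g_i(x),\tau\}\le\Delta+2\xi$, so
$$\#\{i\notin O:g_i(x)\ge\tau\}\le2\Delta/\tau.\tag{7}$$

*Search.* Suppose that Algorithm 2 returns $\bar x$ at level $z$. By Carathéodory's theorem, each anchor $v$ is a convex combination of $d+1$ points of $\mathcal E$ at which $F_{\tau_2}\le z+\xi$, with open set $O_v$. Call node $i$ *bad* if, for some anchor $v$ with $i\notin O_v$, we have $g_i\ge\tau_2$ at one of these points. By (7), there are at most $2Jk(d+1)\Delta/\tau_2$ bad nodes. Convexity gives
$$\ell(v)+\sum_{i\in O_v\text{ or }i\text{ not bad}}g_i(v)\le z+\xi\qquad\text{for every anchor }v.\tag{8}$$

For a bad node $i$, let $\omega$ and $x'$ be the total weight and the barycenter of the anchors with $i\notin O_v$. By (2), $\omega\operatorname{dist}(\langle a_{ij},x'\rangle,I_{ij})\le\varepsilon/(2m)$. Each $g_{ij}$ is $2$-Lipschitz and $\tau_1\ge\varepsilon/m$, so $\omega g_i(x')\le2n\tau_1$. Hence
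$$g_i(\bar x)\le2n\tau_1+\sum_{v:\,i\in O_v}\omega_vg_i(v).$$
For all other nodes, apply Jensen's inequality over all anchors. With (8) and the choice of $\tau_2$, we obtain $f(\bar x)\le z+2\xi$. Thus $f(\text{incumbent})\le\bar f'$.

If Algorithm 2 returns "empty", then $\widehat F_{\tau_2}>z$ on $\mathcal E$, and this persists as $O$ grows. The initial $z_-$ is also a lower bound, by (6). So after the search,
$$F_{\tau_2}\ge z_--\xi\ge\bar f'-4\xi\quad\text{on }\mathcal E.\tag{9}$$

*Relinearization.* The new set $\mathcal E$ contains $x^*$, because $\widehat F_{\tau_3}(x^*)\le f(x^*)+\xi\le\bar f'+\xi$. The left side of the last inequality in (6) becomes the convex function
$$G=\ell+\sum_{i\in O}g_i+\sum_{i\text{ closed, not steep}}t_i .$$

Since $t_i\le g_i$, we have $G(p_l)\le F_{\tau_3}(p_l)\le\bar f'+2\xi$. By (7), at most $2(d+1)\Delta/\tau_3=\xi/\tau_2$ nodes are steep. Since $t_i(c)=g_i(c)$, (9) gives $G(c)\ge F_{\tau_2}(c)-\xi\ge\bar f'-5\xi$.

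Let $x=\sum_l\theta_lp_l$ lie in the new $\mathcal E$. All $\theta_l\le1$, so
$$c=\frac{x+\sum_l(1-\theta_l)p_l}{d'+1}$$
is a convex combination. Therefore
$$G(x)\ge(d'+1)(\bar f'-5\xi)-d'(\bar f'+2\xi)\ge\bar f'-7(d+1)\xi=\bar f'-\Delta/2 .$$
This restores (6) with half the gap. ∎

## II. Proof of the Lower Bound

The symbols introduced in this section are independent of those in Algorithms 1 and 2. Asymptotic notation refers to $n\to\infty$ with $\delta$ fixed. We first withhold the Gram matrices and ignore the normalization of the predictions. Both are restored at the end.

### A. The Hard Instance

**Setup 2.** Let $L=\lceil1/\delta\rceil$ and $\kappa=\sqrt{6\ln m}$. Let $b$ be the largest integer with
$$b^{(5L+1)/2}\,\kappa\ln n\le n/(1000L).\tag{10}$$
Put $K=b^L$. Since $\kappa=O(n^{\delta/2})$, we have $n^{2/5-\delta/2}\le K\le n^{2/5}$ for large $n$. For $l=0,\dots,L-1$, put
$$r_l=\lceil b^{l+1}\ln n\rceil,\qquad\mu_l=\kappa b^{-l/2}.$$
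Let $\sigma=n^{-2}$ and $R=20n^8$, and let $N\in[n^9,2n^9)$ be a power of two. Let $\gamma>0$ be a small absolute constant, and put $\alpha=\gamma^2/(1000L)$.

We may assume that $2R$ divides $m$, by giving the surplus nodes zero matrices. Split the nodes into $R$ equal *groups*. Split each group into two halves, of *sign* $+1$ and $-1$.

*Keys.* Identify $\{\pm1\}^R$ with $\mathbb F_2^R$, and $[N]$ with $\mathbb F_2^{\log_2N}$. Fix a linear code $\mathcal U\subset\{\pm1\}^R$ and a linear surjection $H:\mathcal U\to[N]^L$ such that both $\mathcal U$ and $(\ker H)^\perp$ have minimum distance at least $R/20$. A random code of dimension $R/2$ with a random surjection works, because there are at most $2^{0.29R}$ words of smaller weight.

*Routes.* A *label* is a tuple $\nu=(t;c_0,\dots,c_{L-1})$ with $0\le t<K$ and $c_l\in[N]$. A *route* is a sequence $u^0,\dots,u^{K-1}\in\mathcal U$. It visits labels $\nu_0,\dots,\nu_{K-1}$ as follows. The label $\nu_0$ is fixed. The label $\nu_t$ takes $c_l$ from $H(u^{t-1})$ if $b^l$ divides $t$, and from $\nu_{t-1}$ otherwise.

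The variables are $y_\nu$ and $z_{\nu,r}$ for $r\in[R]$. The vector of a route has $y_{\nu_t}=1$ and $z_{\nu_t,r}=u^t_r$, and is zero elsewhere. Let $\mathcal D$ be the convex hull of these vectors. The number of variables is $(R+1)KN^L=n^{O(L)}$.

*Public randomness.* For each node $i$, level $l$ and $c\in[N]$, let $E_{i,l,c}$ be an $n\times r_l$ matrix whose columns are independent uniform standard basis vectors. For each node $i$ and label $\nu$, let $j(i,\nu)\in[n]$ be uniform. These objects are independent and are known to the algorithm.

*Features.* Let node $i$ have group $r$ and sign $a$. Its column $z_{\nu,r}$ is $a\,e_{j(i,\nu)}$, and its other $z$-columns are zero. Its column $y_\nu$ is $e_{j(i,\nu)}$ plus the *noise*
$$\sum_{l=0}^{L-1}E_{i,l,c_l}(\mu_l\mathbf 1+g_{i,\nu,l})+\sigma g_{i,\nu},$$
where the $g$'s are independent standard Gaussian vectors. The covariance of this column is
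$$\Sigma_{i,\nu}=\sigma^2I+\sum_lE_{i,l,c_l}E_{i,l,c_l}^\top,\qquad \sigma^2I\preceq\Sigma_{i,\nu}\preceq nI .$$

*Secrets.* Independently for every label $\nu$, draw a uniform key $u_\nu\in\mathcal U$. In each group $r$, draw a uniform node $i$ of sign $u_{\nu,r}$, and subtract $2$ from its entry in row $j(i,\nu)$ and column $y_\nu$. Call this row the *share* $a_{\nu,r}$. The key and the chosen nodes form the *secret* of $\nu$.

The *true route* uses the key $u_{\nu_t}$ at each label $\nu_t$ that it visits. All losses are $\phi(t)=(-t-1/n)_+$.

### B. Key Lemmas

**Lemma 2.** With probability $1-o(1)$, the minimum of $f$ is zero, and every $x\in\mathcal D$ with $f(x)\le1$ determines the true route.

*Proof.* Evaluate any row on the true route. Apart from noise, step $t$ contributes $1+a\,u_{\nu_t,r}\ge0$, or exactly $0$ if the row is a share of $\nu_t$.

The value $c_l$ is constant on blocks of $b^l$ steps. So the level-$l$ noise is a sum of variables with law $\mathcal N(\kappa b^{l/2},b^l)$. Each is negative with probability at most $m^{-3}$, and there are at most $m^2$ of them in the whole instance. The remaining noise has law $\mathcal N(0,K\sigma^2)$ and is below $-1/n$ with probability at most $m^{-3}$. Thus $f$ vanishes on the true route with probability $1-o(1)$.

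Fix labels $\nu,\nu'$ and condition on all secrets. For the share $a_{\nu,r}$, held by node $i$, let $Q_r$ be its noise in column $y_{\nu'}$, plus $2$ if $\nu'\ne\nu$ and $j(i,\nu')=j(i,\nu)$. The $Q_r$ are independent. They have mean at most $(2+\sum_lr_l\mu_l)/n$ and sub-Gaussian norm $O(n^2)$. So, except with probability $e^{-\Omega(n^2)}$, all pairs $\nu,\nu'$ satisfy
$$\frac1R\sum_rQ_r\le\frac{3+\sum_lr_l\mu_l}{n}\le\frac{3+2L\kappa b^{(L+1)/2}\ln n}{n}\le\frac1{100K^2},$$
where the last step uses (10).

Let $\Gamma(x)=\frac1R\sum_{t,r}\langle a_{\nu_t,r},x\rangle$, summed over the true labels, and evaluate it on any route. The terms bounded by the $Q_r$ total at most $1/100$. Subtractions belonging to other labels only lower the value. The only other terms come from visits to a true label $\nu_t$ with some key $u$, and each equals
$$\frac1R\sum_r(u_{\nu_t,r}u_r-1)\le0.$$
A wrong route first deviates at a true label. There this term is at most $-1/10$, by the distance of $\mathcal U$.

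So if $x$ is a mixture with weight $\vartheta$ on wrong routes, then $\Gamma(x)\le1/100-\vartheta/10$. If $f(x)\le1$, then $\Gamma(x)\ge-K/n-K/R$, and hence $\vartheta\le1/3$. The true labels are then those with $y_\nu\ge2/3$, and their keys are the signs of the $z_{\nu,r}$. ∎

For a subspace $Y\subseteq\mathbb R^n$ and $\Sigma\succeq\sigma^2I$, define the symmetric matrix $M(Y,\Sigma)$ by
$$e^\top M(Y,\Sigma)\,e=\min\{w^\top\Sigma^{-1}w:\ e-w\perp Y\}.$$
If the columns of $B$ form a basis of $Y$, then $M=B(B^\top\Sigma B)^{-1}B^\top$. Three facts follow.

- We have $0\preceq M\preceq n^4I$.
- Adding $q$ dimensions to $Y$ adds a positive semidefinite matrix of rank at most $q$ to $M$.
- By the Woodbury identity, adding $EE^\top$ to $\Sigma$ turns $M$ into $M_E:=M-ME(I+E^\top ME)^{-1}E^\top M$.

Put $\varphi(M)=\frac1n\sum_j\ln(1+M_{jj})$.

**Lemma 3.** Let $0\preceq M'\preceq M\preceq n^4I$ and $\operatorname{rank}(M-M')\le q$. Let $E$ have $r\le n$ independent uniform standard basis columns. Then
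$$\mathbb E\,\varphi(M_E)\le\varphi(M')+\frac{6q\ln n}{r}.$$

*Proof.* Let $G(r)=\mathbb E\ln\det(I+E^\top ME)$. The Schur complement formula gives $G(r+1)-G(r)=\mathbb E\,\varphi(M_E)$. Adding columns to $E$ decreases $M_E$, so these increments are nonincreasing in $r$. Thus $\mathbb E\,\varphi(M_E)\le G(r)/r$.

The matrix $E^\top(M-M')E$ has rank at most $q$ and norm at most $n^5$. Hence
$$G(r)\le\mathbb E\ln\det(I+E^\top M'E)+6q\ln n.$$
By Hadamard's inequality, the first term is at most $r\varphi(M')$. ∎

Given matrices $0\preceq M_i\preceq n^4I$ for $i\in[m]$, call a value $c_l$ with $l\ge1$ *exceptional* if
$$\frac1m\sum_i\varphi\big((M_i)_{E_{i,l,c_l}}\big)>\frac1m\sum_i\mathbb E\,\varphi\big((M_i)_E\big)+\alpha,$$
where $E$ has $r_l$ random columns. For $l=0$, fix the rest of the label $\nu$. Use the same definition, but replace $\varphi(X)$ on the left by $\ln(1+X_{jj})$ with $j=j(i,\nu)$.

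**Lemma 4.** With probability $1-o(1)$, the public randomness has the following property. For every level, every rest of the label and every choice of $(M_i)$, at most $N/n$ values are exceptional.

*Proof.* The summands lie in $[0,5\ln n]$ and are $n^{O(1)}$-Lipschitz in $M_i$. So it suffices to consider a net of $\exp(O(mn^2\ln n))$ tuples, with $\alpha/2$ in place of $\alpha$.

Fix a tuple and a set of more than $N/n$ values. The summands are independent over nodes and values. By Hoeffding's inequality, all these values are exceptional with probability at most $\exp(-\Omega(mN/(n\ln^2n)))$. Since $N\ge n^9$ and $m\ge n^2$, this survives a union bound over the net, the $2^N$ sets, the levels and the labels. ∎

From now on, fix public randomness as in Lemma 4 and a deterministic algorithm.

Given the exchanges made so far, define the *information*
$$F_{i,\nu}=\min_W\sum_{\nu'}W_{\nu'}^\top\Sigma_{i,\nu'}^{-1}W_{\nu'} .$$
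The minimum is over matrices $W$, with columns $W_{\nu'}$, such that adding $2e_{j(i,\nu)}e_\nu^\top-W$ to the $y$-columns of node $i$ changes no answer. After whitening the noise, $F_{i,\nu}$ is the squared length of the projection of the share's shift onto the observed functionals. It is nondecreasing in time, and it depends only on the chosen vectors.

Call $\nu$ *quiet* if $F_{i,\nu}>\gamma$ for at most $\gamma m$ nodes.

**Lemma 5.** Fix a label $\nu$ and condition on all other secrets. Let $\Pi$ be the transcript after a fixed number of exchanges. Then
$$\mathbb E\Big[\mathbf 1\{\nu\text{ is quiet}\}\cdot d_{\rm TV}\big(\operatorname{law}(H(u_\nu)\mid\Pi),\ \text{uniform}\big)\Big]\le N^L2^{-R}.$$

*Proof.* Let $\mathbb E_0$ refer to the instance without the subtractions for $\nu$. In that instance the nodes are independent. Let $\Lambda_i$ be the likelihood ratio of the transcript for a subtraction at node $i$. An exchange that raises $F_{i,\nu}$ by $t$ multiplies $\Lambda_i$ by $\exp(\mathcal N(0,t)-t/2)$, and $t$ is known before the answer arrives.

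Let $\Lambda_r^++a\Lambda_r^-$ be the mean of $\Lambda_i$ over the nodes of group $r$ and sign $a$. Given $u_\nu=u$, the likelihood ratio of $\Pi$ is $\prod_r(\Lambda_r^++u_r\Lambda_r^-)$.

*One group.* Let $\rho_r$ be the fraction of nodes in group $r$ with $F_{i,\nu}>\gamma$. We claim that every strategy with a bounded number of exchanges satisfies
$$\mathbb E_0\Lambda_r^+=1,\qquad\mathbb E_0\big[e^{-\rho_r/\gamma}|\Lambda_r^-|\big]\le5\sqrt\gamma.\tag{11}$$
The first identity is the martingale property.

For the second, let $\widetilde\Lambda_i$ be $\Lambda_i$ stopped just before the exchange that takes $F_{i,\nu}$ above $\gamma$. Then
$$\mathbb E_0|\widetilde\Lambda_i-1|\le\sqrt{e^\gamma-1}\le\sqrt{2\gamma}.$$
Let $G_i$ be the value of $e^{-\rho_r/\gamma}$ just after that exchange is chosen, and let $G_i=0$ if it never occurs. Since $\rho_r$ only increases, optional stopping gives
$$\mathbb E_0\big[e^{-\rho_r/\gamma}|\Lambda_i-1|\big]\le\mathbb E_0|\widetilde\Lambda_i-1|+\mathbb E_0\big[G_i(\widetilde\Lambda_i+1)\big]\le2\sqrt{2\gamma}+2\,\mathbb E_0G_i .$$
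Nodes cross the threshold one at a time, so the mean of $G_i$ over the group is at most $\int_0^\infty e^{-t/\gamma}dt=\gamma$. Also, $|\Lambda_r^-|$ is at most the mean of $|\Lambda_i-1|$ over the group. This proves (11).

*All groups.* Let $\chi$ be a nontrivial character of $[N]^L$, and expand
$$\frac1{|\mathcal U|}\sum_{u\in\mathcal U}\chi(H(u))\prod_r(\Lambda_r^++u_r\Lambda_r^-).$$
A set $P\subseteq[R]$ contributes only if $\prod_{r\in P}u_r=\chi(H(u))$ for all $u\in\mathcal U$. Such a $P$ is a nonzero word of $(\ker H)^\perp$, so $|P|\ge R/20$. When $\nu$ is quiet, we have $1\le e^R\prod_{r\in P}e^{-\rho_r/\gamma}$. Hence
$$\mathbb E\Big[\mathbf 1\{\text{quiet}\}\,\big|\mathbb E[\chi(H(u_\nu))\mid\Pi]\big|\Big]\le e^R\sum_{|P|\ge R/20}\mathbb E_0\Big[\prod_{r\in P}e^{-\rho_r/\gamma}|\Lambda_r^-|\prod_{r\notin P}\Lambda_r^+\Big].$$

Fix $P$. Define the *value* of a group as the supremum of the conditional expectation of its factor, over all ways to spend at most the remaining exchanges on that group. An exchange touches one group. It does not increase that group's value in expectation, and it does not increase any other value. So the product of the values is a supermartingale, and it dominates the product of the factors.

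By (11), the right side is therefore at most $(2e)^R(5\sqrt\gamma)^{R/20}$. This is at most $2^{-R}$ for small $\gamma$. Summing over $\chi$ proves the lemma. ∎

### C. Proof of Theorem 3

Suppose that the algorithm makes at most $K\lfloor\alpha m\rfloor$ exchanges. Split them into $K$ batches of size $\lfloor\alpha m\rfloor$, and let $\Pi_t$ be the transcript of the first $t$ batches. Let $\nu_t$ denote the true labels.

*Step 1: good labels.* For a step $t$ and a level $l$, put $t_l=b^l\lfloor t/b^l\rfloor$. This is the step at which the entry $c_l$ of $\nu_t$ was set. Define:

- $Y_{i,l}$, the span of the backward vectors used at node $i$ in $\Pi_{t_l}$, so that $Y_{i,L}=\{0\}$;
- $\Sigma_{i,l}=\sigma^2I+\sum_{l'\ge l}E_{i,l',c_{l'}}E_{i,l',c_{l'}}^\top$;
- $M_{i,l}=M(Y_{i,l},\Sigma_{i,l+1})$, which depends only on $\Pi_{t_l}$ and $c_{l+1},\dots,c_{L-1}$;
- $P_i$, the orthogonal projector onto the span of the $y$-parts of the forward vectors used at node $i$ in $\Pi_t$.

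Call $\nu_t$ *good* if no entry $c_l$ set at step $t$ is exceptional for $(M_{i,l})_i$, and
$$\frac1m\sum_i\|P_ie_{\nu_t}\|^2\le n^{-7}.\tag{12}$$
The label $\nu_0$ is good, since $\Pi_0$ is empty.

Suppose for a moment that the entries set at step $t$ are uniform given $\Pi_t$ and the earlier labels. Reveal them from the highest level down. By Lemma 4, each is exceptional with probability at most $1/n$. The left side of (12) has mean at most $K/N\le n^{-8}$ over $c_0$. So $\nu_t$ would fail to be good with probability at most $(L+1)/n$.

*Step 2: if $\nu_0,\dots,\nu_t$ are good, then $\nu_t$ is quiet after $\Pi_{t+1}$.* At most $\alpha mb^{l+1}$ exchanges lie between $\Pi_{t_{l+1}}$ and $\Pi_{t_l}$. Apply Lemma 3 with $M=M_{i,l}$ and $M'=M(Y_{i,l+1},\Sigma_{i,l+1})$, and use that $c_l$ is not exceptional. Each level then adds at most $7\alpha$ to the average of $\varphi$. Starting from $Y_{i,L}=\{0\}$, we obtain
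$$\frac1m\sum_i\ln(1+X_i)\le7L\alpha,\qquad X_i:=M(Y_{i,0},\Sigma_{i,\nu_t})_{jj},\quad j=j(i,\nu_t).$$

Discard the following nodes:

- those with $X_i>\gamma/16$, which number at most $\gamma m/4$;
- those with $\|P_ie_{\nu_t}\|^2>n^{-6}$, which number at most $m/n$;
- those touched in batch $t+1$, which number at most $\alpha m$.

In total, at most $\gamma m$ nodes are discarded.

For any remaining node, choose $w$ with $e_j-w\perp Y_{i,0}$ and $w^\top\Sigma_{i,\nu_t}^{-1}w=X_i$. Then $\|e_j-w\|\le2\sqrt n$. Put
$$W=2w\,e_{\nu_t}^\top+2(e_j-w)(P_ie_{\nu_t})^\top .$$
The matrix
$$2e_je_{\nu_t}^\top-W=2(e_j-w)\big((I-P_i)e_{\nu_t}\big)^\top$$
changes no answer. Hence
$$\sqrt{F_{i,\nu_t}}\le2\sqrt{X_i}+2\sigma^{-1}\|e_j-w\|\,\|P_ie_{\nu_t}\|\le\sqrt\gamma/2+4n^{-1/2}\le\sqrt\gamma .$$
So $\nu_t$ is quiet.

*Step 3: the algorithm fails.* The labels $\nu_0,\dots,\nu_t$ depend only on the secrets of labels with step index below $t$. Apply Lemma 5 to each possible value of $\nu_t$ and sum. By Step 2, on the event that $\nu_0,\dots,\nu_t$ are good, we may treat $H(u_{\nu_t})$ as uniform given $\Pi_{t+1}$ and these labels. The total error is at most $N^{2L}2^{-R}$.

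By Step 1, all labels are therefore good, except with probability at most
$$K\big((L+1)/n+N^{2L}2^{-R}\big)=o(1).$$
In that case the algorithm guesses $H(u_{\nu_{K-1}})$ with probability at most $N^{-L}+o(1)$. By Lemma 2, it returns a $1$-solution with probability $o(1)$. Averaging over the random coins extends this to randomized algorithms.

*Step 4: normalization and Gram matrices.* Take $C$ large. Then, with probability $1-o(1)$, all the matrices have norm at most $m$. Also $\|x\|\le m$ on $\mathcal D$.

Multiply the matrices, the offset of the hinge and the accuracy by $m^{-3}$. For each scaled matrix $A$, put $\Theta=I-AA^\top$ and append the block $B=\Theta^{1/2}U$, where $U$ is an independent Haar orthogonal $n\times n$ matrix. Let the new variables, and any further padding up to dimension $d$, be zero on $\mathcal D$. Assumption 1 now holds, and every Gram matrix is the identity.

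It remains to simulate exchanges with $B$ by exchanges with $A$. The simulator keeps pairs $(y_h,p_h)$ with $p_h=B^\top y_h$. It also keeps the vectors $\Theta y_h$, each of which costs two exchanges. Given these pairs, $U$ is Haar subject to $Up_h=\Theta^{1/2}y_h$.

- *Backward exchange with $y$.* The conditional law of $B^\top y$ depends only on the vectors $p_h$ and the numbers $y^\top\Theta y$ and $y^\top\Theta y_h$. The simulator computes $\Theta y$, samples the answer exactly, and records the new pair.
- *Forward exchange with $p$.* Since $Bp_h=\Theta y_h$, we may assume that $p$ is nonzero and orthogonal to all $p_h$. The vector $y=B^{-\top}p$ is then orthogonal to all $\Theta y_h$ and satisfies $y^\top\Theta y=\|p\|^2$. Its direction is that of a centered Gaussian on this known subspace, with precision matrix the restriction of $\Theta$. Since $\|I-\Theta\|\le m^{-4}$, this direction is within $O(\sqrt n\,m^{-4})$ of uniform in total variation. The simulator draws a uniform direction, computes its image under $\Theta$, and rescales. It records $(y,p)$ and answers $Bp=\Theta y$.

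Thus each exchange with $[A\ \ B]$ costs at most three exchanges with $A$. Over at most $mK$ exchanges, the total simulation error is $o(1)$.

By Step 3, an algorithm that succeeds with probability $2/3$ needs more than $K\lfloor\alpha m\rfloor/3$ exchanges. For large $n$, this exceeds $mn^{2/5-\delta}$. ∎
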